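# Counting Numbers That Bound the True Entropy from Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge counting numbers from the spanning tree polytope make a pairwise entropy approximation an upper bound. We ask how large they must be to give a lower bound on the marginal polytope. For binary pairwise models, we prove that a number depending only on the maximum degree $\Delta$ suffices, whatever the potentials, and that the least such number is $\Delta^{\Theta(\Delta)}$. For symmetric models it is $\Delta^{(1/2+o(1))\Delta}$, even on bipartite graphs of arbitrarily large girth. Thus, at bounded degree, the multi-information of a model is always within a constant factor of the sum of its edge mutual informations.

## 1 INTRODUCTION

Many variational methods replace the entropy $S$ of a graphical model by $\sum_i S_i-\sum_{(i,j)}\rho_{ij}I_{ij}$, where $S_i$ is a singleton entropy, $I_{ij}$ is the mutual information of an edge, and the $\rho_{ij}$ are *counting numbers*. The Bethe approximation takes $\rho_{ij}=1$. The tree-reweighted approximation (TRW, Wainwright et al., 2005) takes smaller values and gives an upper bound. Infinite values give the naive mean field lower bound.

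Weller (2015) studied this whole family. He observed that the entropy approximation can hide or compound a second error, caused by relaxing the marginal polytope to the local polytope, and that one frustrated cycle can make the Bethe partition function arbitrarily too large. This suggests a question. *Once the polytope error is removed, does some finite counting number give a lower bound for every model, and how large must it be?*

Equivalently, we seek the best constant in

$$\sum_i S_i-S\;\le\;\rho\sum_{(i,j)\in\mathcal E}I_{ij}.$$

The left side is the *multi-information*. No such inequality holds for general distributions, since pairwise independence does not imply independence. For attractive pairwise models it holds with $\rho=1$ (§2.2). We show that frustration raises the constant to a value that is super-exponential in the degree, yet bounded independently of the potentials and of the number of variables.

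### 1.1 RELATED WORK

**Context.** General counting numbers were explored by Wiegerinck and Heskes (2003) and Meshi et al. (2009). Weller et al. (2014) examined the Bethe entropy on the marginal polytope. Ruozzi (2012) proved the Bethe lower bound for attractive models. Behjoo and Chertkov (2023) interpolate between that bound and TRW, and Watanabe (2026) decomposes the Bethe error into terms that are all nonnegative exactly for balanced models. Liu and Ihler (2010) obtain lower bounds on general partition functions by a different route, using tree weights of both signs.

Multi-information has been related to pairwise statistics perturbatively (Roudi et al., 2009). Daskalakis et al. (2018, Lemma 2) bound the divergence from independence by edge covariances multiplied by the largest edge weight, and the structural bounds of Bresler (2015) also depend on the size of the potentials. We know of no earlier version of the inequality above, for frustrated models, whose constant depends only on the degree.

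We borrow three tools. Lemma 1 adapts the classical bound on weights of threshold functions (Muroga et al., 1961). Our examples use the ill-conditioned matrices of Alon and Vũ (1997), who built on Håstad (1994). The closure step in §4.2 is the standard edge boundary argument from bootstrap percolation.

**Contributions.** Theorem 7 shows that $\rho=O(\Delta^\Delta)$ always suffices. It follows from a local inequality, Theorem 6, whose exponent is optimal by Theorem 12. Theorem 11 shows that $\rho\ge\Delta^{(1/2-o(1))\Delta}$ is necessary, and Theorem 8 matches this for symmetric models up to a factor polynomial in $\Delta$. Theorem 9 shows that such large values occur only on very large graphs. With arbitrary singleton potentials, we do not determine where the constant in the exponent lies between $1/2$ and $1$.

## 2 PRELIMINARIES

Let $G=(\mathcal V,\mathcal E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. Write $\mathcal N(i)$ for the neighbors of $i$. A *model* on $G$ is a distribution

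$$p(x)=\frac1Z\exp\Big(\sum_{i\in\mathcal V}\theta_ix_i+\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j\Big),\qquad x\in\{0,1\}^n,\tag{1}$$

with arbitrary real parameters $\vartheta=(\theta,W)$. Put $q_i=\mathbb EX_i$, $\xi_{ij}=\mathbb EX_iX_j$, $C_{ij}=\xi_{ij}-q_iq_j$ and $s_i=2X_i-1$. Logarithms are natural. The notation $a\lesssim b$ means that $a\le Kb$ for an absolute constant $K$.

### 2.1 ENTROPY AND COUNTING NUMBERS

The *marginal polytope* $\mathbb M$ consists of the vectors $\mu=(q,\xi)$ of all distributions on $\{0,1\}^n$. The *true entropy* $S(\mu)$ is the largest entropy of a distribution with marginals $\mu$. We use these standard facts (see Wainwright and Jordan, 2008, §3):

- The map $\vartheta\mapsto\mu$ is a homeomorphism onto the interior of $\mathbb M$, and the model with marginals $\mu$ has entropy $S(\mu)$.
- $S$ is continuous on $\mathbb M$, and $S(\mu)=\inf_\vartheta[\log Z-\langle\vartheta,\mu\rangle]$.

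Let $\mathcal I=\sum_{(i,j)\in\mathcal E}I_{ij}$, and define

$$S^{\rho}(\mu)=\sum_iS_i-\rho\,\mathcal I,\qquad \log Z_\rho=\max_{\mu\in\mathbb M}\big[\langle\vartheta,\mu\rangle+S^\rho(\mu)\big].\tag{2}$$

Exchanging suprema gives

$$\sup_\vartheta\,\log(Z_\rho/Z)=\max_{\mu\in\mathbb M}\big[S^\rho(\mu)-S(\mu)\big].\tag{3}$$

Let $\rho(G)$ be the least $\rho\ge0$ such that $S^\rho\le S$ on $\mathbb M$, or $\infty$ if there is none. By (3), this is also the least $\rho$ for which $Z_\rho\le Z$ holds for every model on $G$. If unequal edge counting numbers give a lower bound, then their maximum is at least $\rho(G)$. Let $\rho^*(\Delta)$ be the supremum of $\rho(G)$ over graphs of maximum degree at most $\Delta$.

Call $\mu$ *symmetric* if all $q_i=\frac12$. The corresponding models are those with $p\propto\exp(\sum W_{ij}s_is_j/4)$. Define $\rho^*_{\rm sym}(\Delta)$ as above, requiring $S^\rho\le S$ only at symmetric $\mu$.

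By continuity, upper bounds on these numbers need only be proved at marginals of models. We write $\mu^t$ for the point with the same $q_i$ as $\mu$ and covariances $tC_{ij}$. This is the segment from the independent point $\mu^0$ to $\mu$.

### 2.2 THE ROLES OF FRUSTRATION AND THE POLYTOPE

For an attractive model (all $W_{ij}\ge0$), the Bethe partition function satisfies $Z_B\le Z$ (Ruozzi, 2012). Evaluating the Bethe objective at the true marginals shows that $S^\rho\le S$ there with $\rho=1$.

For general models, the restriction to $\mathbb M$ is essential. Given a cycle of length $g$ in $G$, assign the score $-ws_is_j$ to one of its edges and $ws_is_j$ to the rest. Then $\log Z=(g-2)w+O(1)$ as $w\to\infty$, while the local polytope contains a point with score $gw$. So on the local polytope no finite counting numbers give a lower bound for all models on $G$.

### 2.3 ILL-CONDITIONED SIGN MATRICES

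Let $\chi(k)$ be the largest $\ell_1$ norm of a row of $M^{-1}$, over invertible $\pm1$ matrices $M$ of order at most $k$. The determinant of such a matrix of order $k$ is a multiple of $2^{k-1}$. Hadamard's bound on the cofactors therefore gives the first part of

$$\chi(k+1)\le(k+1)2^{-k}k^{k/2},\qquad \chi(k)=k^{(1/2+o(1))k}.\tag{4}$$

The second part follows from the theorem of Alon and Vũ (1997) that the largest possible entry of the inverse of a $k\times k$ sign matrix is $k^{(1/2+o(1))k}$.

**Lemma 1.** *Let $A$ be a linear form in at most $k$ sign variables, and let $T>0$. There is a linear form $A'$ in the same variables, with coefficients of modulus at most $T\chi(k)$, such that $A'=A$ where $|A|\le T$, $A'\ge T$ where $A>T$, and $A'\le-T$ where $A<-T$.*

*Proof.* The three conditions define a polyhedron of coefficient vectors, which contains that of $A$. Its constraint normals are all the sign vectors, so it contains no line and has a vertex $a'$. This vertex solves $Ma'=b$ for an invertible sign matrix $M$ and some $b$ with $\|b\|_\infty\le T$. ∎

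## 3 DEPENDENCE OF ONE VARIABLE ON THE REST

Fix a model. Flipping a variable preserves the graph and all entropies, so we assume that every $q_i\le\frac12$. Write $X_{-i}$ for the variables other than $X_i$, and set

$$f_i=p(X_i=1\mid X_{-i}),\qquad u_i=\mathbb E|f_i-q_i|,\qquad D_i=I(X_i;X_{-i}).$$

The multi-information equals $\sum_iI(X_i;X_1,\dots,X_{i-1})$. Each term is at most $D_i$, and at least $I_{ij}$ for every neighbor $j<i$. Hence

$$\mathcal I/\Delta\;\le\;\sum_iS_i-S\;\le\;\sum_iD_i.\tag{5}$$

We shall bound $D_i$ by $J_i$, the sum of the mutual informations of all edges with an end in $\mathcal N(i)$.

The function $L_i=\operatorname{logit}f_i-\operatorname{logit}q_i$ is affine in the neighboring variables $X_j$, with coefficients $W_{ij}$, and has the same sign as $f_i-q_i$. We also have

$$\mathbb E[f_i-q_i]=0,\qquad\mathbb E[(f_i-q_i)X_j]=C_{ij}\quad(j\in\mathcal N(i)).\tag{6}$$

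Pinsker's inequality, applied to the laws of $X_j$ and of $X_{-i}$ given $X_i=1$, yields

$$C_{ij}^2\le q_iI_{ij}/2,\qquad u_i^2\le2q_iD_i.\tag{7}$$

### 3.1 FREE VARIABLES

Put $\eta=1/(100\Delta)$, and call $i$ *free* if $u_i\le\eta q_i$. The next lemma shows that a variable with sufficiently uninformative edges is free, however large its edge weights are.

**Lemma 2.** *For every $i$,*

$$u_i^2\le2\Delta\,\chi(\Delta+1)^2\,q_i\sum_{j\in\mathcal N(i)}I_{ij}.$$

*In particular, if $i$ is not free, then $q_i\lesssim\Delta^3\chi(\Delta+1)^2\sum_{j\in\mathcal N(i)}I_{ij}$.*

*Proof.* Write $L_i$ as a linear form $A$ in the neighboring $s_j$ and an extra variable $s_0$, evaluated at $s_0=1$. Apply Lemma 1 with $T$ smaller than every nonzero value of $|A|$. Then $|f_i-q_i|\le(f_i-q_i)A'/T$ everywhere. Taking expectations with (6) gives $u_i\le2\chi(\Delta+1)\sum_j|C_{ij}|$. Now use (7) and Cauchy–Schwarz. ∎

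Between free variables, the edge weight is reflected in the marginals.

**Lemma 3.** *Let $i,j$ be adjacent and free, and let $w=W_{ij}$.*

*(a) If $|w|>2$, then $q_j\le5\eta$.*

*(b) $q_iq_j\min(w^2,1)\le150D_i$.*

*(c) If $w>4$, then $q_iq_j+\xi_{ij}\big(1+\min(w,\log\frac1{q_i})\big)\lesssim I_{ij}$.*

*Proof in Appendix.*

### 3.2 BOUNDS ON $D_i$

The next two estimates lose only polynomial factors in $\Delta$. They remain uniform as marginals approach zero and weights approach infinity.

**Lemma 4.** *Let $i$ be free, and let $\mathcal N_0$ be its set of neighbors that are not free. Then*

$$D_i\lesssim\Delta^3\Big(\sum_{j\in\mathcal N(i)}I_{ij}+\sqrt{q_i}\sum_{j\in\mathcal N_0}q_j\Big).$$

*Proof in Appendix.*

For a variable that is not free, the obvious bound $D_i\le S_i$ is too large by a factor $\log(1/q_i)$. Edges one step further out let us remove that factor.

**Lemma 5.** *For every $i$, $D_i\lesssim\Delta^2(q_i+J_i)$. Proof in Appendix.*

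## 4 COUNTING NUMBERS THAT SUFFICE

### 4.1 ARBITRARY POTENTIALS

If $i$ is free, apply Lemma 4, and use Lemma 2 to bound $q_j$ for each $j\in\mathcal N_0$. If $i$ is not free, apply Lemma 5, and use Lemma 2 to bound $q_i$. Every edge that appears has an end in $\mathcal N(i)$, which proves the following.

**Theorem 6.** *In every model, each variable satisfies $D_i\lesssim\Delta^6\chi(\Delta+1)^2J_i$.*

An edge contributes to at most $2\Delta$ of the $J_i$. Summing over $i$ and using (4) and (5) gives our main upper bound.

**Theorem 7.** *We have $\rho^*(\Delta)\lesssim\Delta^7\chi(\Delta+1)^2\lesssim\Delta^\Delta$. Thus there is an absolute constant $K$ such that, with $\rho=K\Delta^\Delta$, every model of maximum degree at most $\Delta$ satisfies*

$$\mathcal I/\Delta\le\sum_iS_i-S\le\rho\,\mathcal I\qquad\text{and}\qquad Z_\rho\le Z.$$

### 4.2 SYMMETRIC MODELS

Lemma 2 pays for all $\Delta$ neighbors. For symmetric models, we show that it is enough to pay for half of them outside a small set of variables. The argument establishes freeness for all the remaining variables at once, by continuity along $\mu^t$.

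**Theorem 8.** *We have $\rho^*_{\rm sym}(\Delta)\lesssim\Delta^{13}\chi(\lfloor\Delta/2\rfloor)^2$.*

*Proof.* Put $k=\lfloor\Delta/2\rfloor$ and $\delta=\eta^2/(24\Delta^2\chi(k))$. Let $B_0$ be the set of ends of edges with $|C_{ij}|>\delta$. By (7), $|B_0|\le\mathcal I/(2\delta^2)$.

Starting from $B_0$, repeatedly add any vertex with more than $k$ neighbors in the current set, and call the final set $B$. Each addition reduces the number of edges leaving the set, so $|B|\le(\Delta+1)|B_0|$. Every vertex of $U=\mathcal V\setminus B$ has at most $k$ neighbors in $B$.

For $t\in[0,1]$, consider the symmetric model with marginals $\mu^t$. Let $\omega(t)$ be its largest $|W_{ij}|$ over edges inside $U$, or $0$ if there are none. Then $\omega$ is continuous and $\omega(0)=0$.

Suppose that $\omega(t)\le3$, and take $i\in U$. Split $L_i=\sum_jW_{ij}s_j/2$ as $A+Y$, where $A$ collects the neighbors in $B$. Then $|Y|\le3\Delta/2$. Apply Lemma 1 to $A$ with $T=3\Delta$, and put $L'=A'+Y$. The coefficients of $L'$ have modulus at most $3\Delta\chi(k)$.

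Where $|A|\le T$, we have $L'=L_i$. Elsewhere $L'$ has the sign of $L_i$ and $|L'|\ge1$. Since $|f_i-\frac12|\le\min(|L_i|,1)$, equation (6) gives

$$u_i^2\le\mathbb E(f_i-\tfrac12)^2\le\mathbb E\big[(f_i-\tfrac12)L'\big]\le6\Delta^2\chi(k)\delta=\eta^2/4.$$

So all vertices of $U$ are free. As all $q_j=\frac12$, Lemma 3(a) now gives $\omega(t)\le2$.

Hence $\omega$ never takes a value in $(2,3]$. It follows that $\omega(1)\le2$, and that all of $U$ is free in the original model. Using Lemma 4 on $U$ and $D_i\le\log2$ on $B$,

$$\sum_iD_i\lesssim\Delta^3\mathcal I+\Delta^4|B|\lesssim\Delta^{13}\chi(k)^2\,\mathcal I.$$

The result follows from (5). ∎

### 4.3 DEPENDENCE ON THE NUMBER OF VARIABLES

A similar continuity argument gives a polynomial bound for arbitrary potentials, provided we allow dependence on $n$.

**Theorem 9.** *For every graph $G$, $\rho(G)\lesssim n\Delta^{17}$.*

*Proof.* Let $c>0$ be a small absolute constant. If $\mathcal I>c\Delta^{-17}$, it suffices that the multi-information is at most $n\log2$. If $\mathcal I=0$, use Theorem 7.

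Otherwise, let $K\ge1$ be the constant in Lemma 4. Put $\tau=16K\Delta^3\mathcal I/\eta^2\lesssim c\Delta^{-12}$ and $U=\{i:q_i\ge\tau\}$. By convexity, each $I_{ij}$ is no larger at $\mu^t$ than at $\mu$. If all of $U$ is free at $\mu^t$, then for $i\in U$ and $c$ small enough, Lemma 4 gives

$$D_i/q_i\le K\Delta^3\big(\mathcal I/\tau+\Delta\sqrt\tau\big)\le\eta^2/8.$$

By (7), $u_i\le\eta q_i/2$. Thus $\max_{i\in U}u_i/q_i$ starts at $0$, is continuous in $t$, and avoids $(\eta/2,\eta]$. So all of $U$ is free at $t=1$. Lemmas 4 and 5 now give $D_i\lesssim\Delta^4\tau\lesssim\Delta^9\mathcal I$ for every $i$, and we apply (5). ∎

## 5 COUNTING NUMBERS THAT ARE NECESSARY

We construct marginals under which most edges carry almost no information, yet most variables are determined by their neighbors.

### 5.1 FORCING A VARIABLE THROUGH WEAK EDGES

Let $M$ attain $\chi(k)$. We may assume that its order is $k$, since a smaller order only lowers the degrees below. After permuting columns, we may also assume that the maximum is attained by the first row $z$ of $M^{-1}$. Put $\epsilon=1/\chi(k)$.

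Define a random vector $b\in\{\pm1\}^k$ as follows: with probability $\epsilon|z_r|$, it is row $r$ of $M$ multiplied by $\operatorname{sign}z_r$. Let $a$ solve $Ma=\operatorname{sign}z$. Then

$$\mathbb Eb=(\epsilon,0,\dots,0),\qquad\langle a,b\rangle=1\ \text{almost surely}.$$

Let $\mathcal T$ be the tree of words of length at most $h$ over $\{1,\dots,k\}$. Give the empty word a uniform sign $Y_\emptyset$. For each non-leaf word $\alpha$, take an independent copy $b^\alpha$ of $b$ and put $Y_{\alpha j}=Y_\alpha b^\alpha_j$. All these signs are uniform, and

$$Y_\alpha=\sum_ja_jY_{\alpha j},\qquad\mathbb E[Y_\alpha Y_{\alpha j}]=\epsilon\,\mathbf 1[j=1].\tag{8}$$

Two uniform signs with correlation $\epsilon$ have mutual information $\sum_{m\ge1}\frac{\epsilon^{2m}}{2m(2m-1)}$. Therefore

$$\sum_jI(Y_\alpha;Y_{\alpha j})\le\epsilon^2\log2.\tag{9}$$

A *decoder* is a graph with vertices labelled by words of $\mathcal T$, such that each vertex with a non-leaf label $\alpha$ has exactly one neighbor labelled $\alpha j$ for each $j$, and there are no other edges. It is bipartite, by the parity of word length. Suppose that $n_0$ of its vertices have leaf labels. Given an integer $g\ge3$, we extend it to a graph $G$ as follows:

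1. For each word $\alpha$, add a path $P_\alpha$ whose vertices are all labelled $\alpha$.
2. Add one edge between each pair of these paths.
3. Join each decoder vertex with a leaf label $\alpha$ to $P_\alpha$.

Attach the edges of steps 2 and 3 at distinct points of the paths, spaced $g$ or $g+1$ apart. Color the two ends of each such edge oppositely, extending the decoder's coloring, and choose each spacing to match the colors. Then $G$ is bipartite and the path vertices have degree at most 3. Every new cycle has length at least $g$, and there are at most $(g+2)(|\mathcal T|^2+n_0)$ new edges.

Setting $s_v=Y_\alpha$ at each vertex $v$ labelled $\alpha$ defines a symmetric point $\mu\in\mathbb M$.

**Lemma 10.** *In every distribution with marginals $\mu$, vertices with the same label have the same value almost surely. Hence $S(\mu)\le|\mathcal T|\log2$.*

*Proof.* The edges of $P_\alpha$ have correlation 1, so its vertices share a value $Y'_\alpha$. By step 2, $Y'$ has the same second moments as $Y$. Thus (8) gives $\mathbb E(Y'_\alpha-\sum_ja_jY'_{\alpha j})^2=0$.

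We show that $s_v=Y'_\alpha$ for each decoder vertex $v$ labelled $\alpha$, by induction from the leaves. For leaves, this follows from step 3. Otherwise, let $v_j$ be the neighbor of $v$ labelled $\alpha j$. By induction,

$$\mathbb E[s_vY'_\alpha]=\sum_ja_j\mathbb E[s_vs_{v_j}]=\sum_ja_j\mathbb E[Y_\alpha Y_{\alpha j}]=\mathbb EY_\alpha^2=1.$$

Both $s_v$ and $Y'_\alpha$ are signs, so they agree. ∎

### 5.2 THE LOWER BOUND

We now choose a decoder so large that the added edges are negligible.

**Theorem 11.** *Let $k=\lfloor\Delta/2\rfloor$. For every $g\ge3$ and $\gamma>0$, there is a bipartite graph with maximum degree at most $\Delta$ and girth at least $g$, and a symmetric $\mu\in\mathbb M$, such that*

$$S(\mu)\le\gamma\,n\log2,\qquad\mathcal I\le\big(\chi(k)^{-2}+\gamma\big)\,n\log2.$$

*Consequently $\rho^*(\Delta)\ge\rho^*_{\rm sym}(\Delta)\ge\chi(k)^2$.*

*Proof.* Take the butterfly graph with vertices $(d,y)$, where $0\le d\le h$ and $y\in\{1,\dots,k\}^h$. Join $(d,y)$ to $(d+1,y')$ when $y$ and $y'$ agree outside coordinate $d+1$. Labelling $(d,y)$ by $y_1\cdots y_d$ makes this a decoder. Its degrees are at most $2k$, and equal $k$ at leaf labels.

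Every finite graph has finite covers of arbitrarily large girth, and a cover of a decoder is a decoder. Choose a cover of girth at least $g$ with $n_0\ge|\mathcal T|^2$, taking disjoint copies if needed. Extend it as in §5.1.

The decoder has $hn_0\le n$ vertices with non-leaf labels. Lemma 10 gives $S(\mu)\le(n/h)\log2$. Each added edge has mutual information at most $\log2$, so by (9),

$$\mathcal I\le\big(hn_0\epsilon^2+2(g+2)n_0\big)\log2\le\Big(\epsilon^2+\frac{2(g+2)}h\Big)n\log2.$$

Take $h$ large. The last claim follows from $\sum_iS_i=n\log2$ on letting $\gamma\to0$. ∎

Together with (4) and Theorems 7 and 8, this gives

$$\rho^*_{\rm sym}(\Delta)=\Delta^{(1/2+o(1))\Delta},\qquad\rho^*(\Delta)=\Delta^{\Theta(\Delta)}.$$

Smaller counting numbers fail badly. For fixed $0\le\rho<\chi(k)^2$, equation (3) yields models of arbitrarily large girth with

$$\log(Z_\rho/Z)\ge\big(1-\rho/\chi(k)^2-o(1)\big)\,n\log2.$$

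The left side can never exceed $n\log2$. So at large degree, the Bethe entropy on the exact marginal polytope can overestimate by almost the greatest possible amount, even without short cycles. Reducing the singleton counting numbers helps little: if $\sum_iS_i$ is replaced by $c\sum_iS_i$ with $c>0$, the same examples require $\rho\ge c\,\chi(k)^2$.

### 5.3 SHARPNESS OF THE LOCAL INEQUALITY

**Theorem 12.** *The least $\Lambda$ such that $D_i\le\Lambda J_i$ in all models of maximum degree at most $\Delta$ is $\Delta^{(1+o(1))\Delta}$.*

*Proof.* Theorem 6 and (4) give the upper bound. For the lower bound, take $k=\Delta-1$ and $h=2$, with $\mathcal T$ itself as the decoder and $i$ its root. By (9), $J_i\le\Delta\epsilon^2\log2$.

For $t<1$, the point $\mu^t$ is interior, so it comes from a model. As $t\to1$, every limit point of these models has marginals $\mu$, and hence has $D_i=\log2$ by Lemma 10. Thus $\Lambda\ge\chi(\Delta-1)^2/\Delta$. ∎

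The edges at $i$ alone would not suffice for any constant. On a triangle $i,j,l$, let $s_j,s_l$ be uniform signs that disagree with probability $\epsilon$. Set $s_i=s_j$ when they disagree, and draw $s_i$ uniformly otherwise. This distribution is a limit of symmetric models. It has $D_i=\epsilon\log2$, whereas $I_{ij}+I_{il}\le2\epsilon^2\log2$.

## 6 CONCLUSION

On the marginal polytope, a counting number depending only on the degree turns the pairwise entropy approximation into a lower bound for all binary pairwise models. On the local polytope, no finite number does so once the graph has a cycle. The required size is governed by how ill-conditioned a sign matrix can be. It is far too large for practical use at high degree, so useful guarantees of this kind must restrict the graph or the potentials.

Three questions remain: the exact exponent of $\rho^*(\Delta)$ with arbitrary singleton potentials, the best polynomial in Theorem 9, and the extension to variables with more than two states.

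## APPENDIX

### A.1 ELEMENTARY INEQUALITIES

The Gibbs variational inequality for the function $tX_iX_j$, together with $\log(1+x)\le x$, gives

$$t\,\xi_{ij}\le I_{ij}+q_iq_j(e^t-1)\qquad(t\in\mathbb R).\tag{10}$$

Taking $t=\log(1/q_j)$, and then $t=\frac12\log(1/q_i)$, yields

$$\xi_{ij}\log\tfrac1{q_j}\le I_{ij}+q_i,\qquad\xi_{ij}\log\tfrac1{q_i}\le2I_{ij}+2\sqrt{q_i}\,q_j.\tag{11}$$

Since $e^t-1-t\le t^2$ for $|t|\le1$, we also obtain

$$t\,C_{ij}\le I_{ij}+t^2q_iq_j\qquad(|t|\le1).\tag{12}$$

For an event $A$ determined by $X_{-j}$ and $y\in\{0,1\}$, conditioning on $X_{-j}$ gives

$$|p(X_j=y,A)-p(X_j=y)\,p(A)|\le u_j.\tag{13}$$

Now fix $i$. Abbreviate $q=q_i$, $f=f_i$, $L=L_i$ and $\ell=\log(1/q)\ge\log2$. Note that $D_i\le S_i\le q(1+\ell)\le2\sqrt q$.

We have $f=F(L)$ for the increasing function $F(x)=qe^x/(1-q+qe^x)$. Write $x^+=\max(x,0)$. Since $q\le\frac12$,

$$F(-1)\le\tfrac34q,\qquad F(1)\ge\tfrac54q,\qquad F(3)\ge1.9q,$$

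$$F(x)\ge\tfrac12\min(qe^x,1),\qquad\log\frac{F(x)}q\le\min(x^+,\ell).\tag{14}$$

By Markov's inequality, $p(|L_i|>1)\le4\eta$ whenever $i$ is free.

Let $\kappa$ be the KL divergence from Bernoulli$(f)$ to Bernoulli$(q)$, so that $D_i=\mathbb E\kappa$. Then

$$\frac q{12}\min(L^2,1)\le\kappa,\qquad\kappa\le(f-q)L,\qquad\kappa\le f\log\frac fq+2q.\tag{15}$$

The first bound holds because $d\kappa/dL=LF'(L)$ and $F'\ge q/(2e)$ on $[-1,1]$. The second holds because $(f-q)L$ is the symmetrized divergence. The third uses $-\log(1-q)\le2q$.

### A.2 PROOF OF LEMMA 3

Write $L=R+wX_j$, where $R$ is determined by $X_{-j}$, and let $A=\{|R|\le1\}$. Then $p(X_j=0,A^c)\le p(|L|>1)\le4\eta$. By (13), $p(A^c)\le2(4\eta+u_j)\le0.1$. A second use of (13) gives

$$p(X_j=1,A)\ge0.8\,q_j.\tag{16}$$

(a) If $|w|>2$, then $|L|>1$ on the event in (16). Hence $0.8q_j\le4\eta$.

(b) With probability at least $0.96$, $X_{-j}$ satisfies $|L_j|\le1$. Given such an $X_{-j}$, both values of $X_j$ have probability at least $q_j/e$, and at least one gives $|L|\ge|w|/2$. By (15),

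$$D_i\ge0.96\cdot\frac{q_j}e\cdot\frac q{12}\cdot\frac{\min(w^2,1)}4\ge\frac{qq_j\min(w^2,1)}{150}.$$

(c) Put $r=\xi_{ij}/(qq_j)$. By (16), $\xi_{ij}=\mathbb E[fX_j]\ge0.8q_jF(w-1)$. Then (14) gives $r\ge\frac32$ and $\min(w,\ell)\le2+\log r$. Taking $t=\log r$ in (10),

$$I_{ij}\ge qq_j(r\log r-r+1)\gtrsim qq_j\,r(3+\log r)=\xi_{ij}(3+\log r).$$

Since $qq_j\le\xi_{ij}$, this proves (c). ∎

### A.3 PROOF OF LEMMA 4

Write $L=a+\sum_{j\in\mathcal N(i)}w_jX_j$, and put

$$\beta=\sum_{j\in\mathcal N(i)}I_{ij}+\sqrt q\sum_{j\in\mathcal N_0}q_j.$$

If $\sum_{\mathcal N_0}q_j\ge\frac12$, then $D_i\le2\sqrt q\le4\beta$. Assume otherwise.

*The constant term.* By Lemma 3(a), the probability that $|L|>1$, or that $X_j=1$ for some $j$ with $|w_j|>2$, is at most $4\eta+\frac12+5\Delta\eta<1$. A configuration avoiding both events shows that $|a|\le1+2\Delta\le3\Delta$.

*Exceptional neighbors.* Let $H=\mathcal N_0\cup\{j:w_j>4\}$. Put

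$$m_j=\mathbb E[(f+q)X_j]=\xi_{ij}+qq_j,\qquad t_j=\min(w_j^+,\ell).$$

The second inequality of (11) on $\mathcal N_0$, and Lemma 3(c) on the rest of $H$, give

$$\sum_{j\in H}(m_j+t_j\xi_{ij})\lesssim\beta.\tag{17}$$

Next let $H'=\{j\notin H:w_j<-8\Delta\}$, and take $j\in H'$. If $X_j=1$ and all variables in $H$ vanish, then $L\le3\Delta+4\Delta-8\Delta\le-1$. Hence

$$\xi_{ij}\le\tfrac34qq_j+\sum_{l\in H}\xi_{il}.$$

On the other hand, (12) with $t=-\frac18$ gives $\xi_{ij}\ge\frac78qq_j-8I_{ij}$. These two bounds and (17) show that $qq_j\lesssim\beta$, and then that $m_j\lesssim\beta$.

Let $\Omega$ be the event that $X_j=1$ for some $j\in H\cup H'$. We have shown that

$$\mathbb E[(f+q)\mathbf 1_\Omega]\lesssim\Delta\beta.\tag{18}$$

*Contribution of $\Omega$.* By (14), $\log(f/q)\le7\Delta+\sum_{j\in H}t_jX_j$. The last bound in (15), together with (17) and (18), gives $\mathbb E[\kappa\mathbf 1_\Omega]\lesssim\Delta^2\beta$.

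*Contribution of $\Omega^c$.* Let $Q=\mathcal N(i)\setminus(H\cup H')$. Each $j\in Q$ is free and has $|w_j|\le8\Delta$. The function $L^0=a+\sum_{j\in Q}w_jX_j$ equals $L$ on $\Omega^c$, and $|L^0|\le11\Delta^2$ everywhere. By (15), (6) and (18),

$$\mathbb E[\kappa\mathbf 1_{\Omega^c}]\le\mathbb E[(f-q)L^0\mathbf 1_{\Omega^c}]\le\sum_{j\in Q}w_jC_{ij}+O(\Delta^3\beta).$$

Take $\lambda=20000\Delta^3$. Applying (12) with $t=w_j/\lambda$, and then Lemma 3(b),

$$w_jC_{ij}\le\lambda I_{ij}+\frac{w_j^2qq_j}\lambda\le\lambda I_{ij}+\frac{64\Delta^2\cdot150D_i}\lambda\le\lambda I_{ij}+\frac{D_i}{2\Delta}.$$

Adding the two contributions gives $D_i\le D_i/2+O(\Delta^3\beta)$, as required. ∎

### A.4 PROOF OF LEMMA 5

If $\ell\le100\Delta^2$, use $D_i\le q(1+\ell)$. If $J_i\ge\sqrt q$, use $D_i\le2\sqrt q$. Assume that neither holds.

Let $Q=\{j\in\mathcal N(i):q_j\ge q^{1/(8\Delta)}\}$, and let $\Omega$ be the event that all neighbors outside $Q$ vanish. Then $p(\Omega)\ge1-\Delta e^{-12\Delta}\ge\frac12$. By Lemma 2, (4) and $\ell>100\Delta^2$,

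$$\sum_{j\in Q}u_j\le\Delta^{3/2}\chi(\Delta+1)\,q^{1/4}\le\tfrac14q^{1/8}.$$

For $y\in\{0,1\}^Q$, put $\pi(y)=\prod_{j\in Q}p(X_j=y_j)$, which is at least $q^{1/8}$. Applying (13) once for each $j\in Q$ gives

$$p(X_Q=y,\Omega)\ge\pi(y)\,p(\Omega)-\sum_{j\in Q}u_j\ge\pi(y)/4.$$

This event fixes every neighbor of $i$, so $f$ is constant on it. Since $\mathbb Ef=q$, that constant is at most $4q/\pi(y)$. Therefore, on $\Omega$,

$$\log\frac fq\le(\Delta+2)\log2+\sum_{j\in Q}X_j\log\frac1{q_j}.$$

Off $\Omega$, some neighbor $j\notin Q$ has $X_j=1$, and $\log(f/q)\le\ell\le8\Delta\log(1/q_j)$. In both cases,

$$\log\frac fq\le\Delta+2+8\Delta\sum_{j\in\mathcal N(i)}X_j\log\frac1{q_j}.$$

Finally, (15) and the first inequality of (11) give

$$D_i\le(\Delta+4)q+8\Delta\sum_{j\in\mathcal N(i)}(I_{ij}+q)\lesssim\Delta^2(q+J_i).\qquad∎$$
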